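\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B.\arabic{assumption}}

\begin{document}

\title{How many slack moment inequalities must a first step retain?\\ A sharp bound under $2+\delta$ moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-step tests of $p$ moment inequalities begin by discarding those that look slack. Bugni, Caner, Kock and Lahiri (2016) do this with the Lasso and show that, asymptotically, no binding inequality is lost. We determine how well any first step with this property can discard slack inequalities. The data are $n$ i.i.d.\ vectors, and at most $m$ inequalities bind, with $m\to\infty$ and $\ln m=o(n)$. The binding inequalities have standardized $L^{2+\delta}$ norm at most $M_n$, where $0<\delta\le1$. The slack ones need only have finite variance. Let $\rho=\lim M_n^{2(2+\delta)/\delta}\ln m/n$. To reduce the slack inequalities to a fraction $m^{-r}\ge 1/p$, a standardized slackness of $S(\rho,r)\sqrt{\ln m/n}$ is, to first order, sufficient and in the worst case necessary. We compute $S$, in closed form when $\delta=1$. It takes its Gaussian value only at $\rho=0$, and it is infinite exactly when $\rho\ge1$. An empirical likelihood rule attains the bound. The constant $S(\rho,0)$ also gives the smallest Lasso penalty that keeps every binding inequality and, when $m=p$, the minimax separation for testing against alternatives with finite variance.
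\end{abstract}

\section{Introduction}

This paper studies the limits of moment selection in models defined by many moment inequalities. Chernozhukov, Chetverikov and Kato (2019) (CCK, hereafter) test $p$ inequalities with the largest Studentized sample mean, and they lower the critical value by first discarding inequalities that appear slack. Bugni, Caner, Kock and Lahiri (2016) (BCKL, hereafter) propose a first step based on the Lasso. Their penalty depends on a bound $M_n$ on the standardized $L^{2+\delta}$ norms of the data. Their Lemma 3.1 shows that all binding inequalities are retained with probability tending to one. We call a first step with this property \emph{safe}.

BCKL compare their first step with those of CCK. This leaves open how much any safe first step could achieve, how large $M_n$ may be, and how the penalty ought to depend on it. We answer these questions when the moment bound is imposed on the binding inequalities and the slack ones have finite variance. Suppose that at most $m$ inequalities bind, where $m\to\infty$ and $\ln m=o(n)$. One may always take $m=p$. The relevant parameter is
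\[
\rho=\lim_{n\to\infty}M_n^{2(2+\delta)/\delta}\,\frac{\ln m}{n}.
\]
Slackness is measured below in units of $\sqrt{\ln m/n}$ standard deviations.

We obtain four results. First, we define a function $S(\rho,r)$ and show that every safe first step can be forced to retain $pm^{-r}$ inequalities whose slackness is at least any given number below $S(\rho,r)$, provided $1<m^r\le p$. Below $S(\rho,0)$ it can be forced to retain almost all slack inequalities. Since $S=\infty$ for $\rho\ge1$, no fixed slackness is then enough. With third moments and $0<\rho<1$,
\[
S(\rho,r)=\frac{1-v}{\sqrt{\rho v}},\qquad\text{where}\quad 1-u+u\ln u=\rho,\quad v-u+u\ln(u/v)=\rho r,\quad 0<v\le u<1 .
\]
Second, an explicit rule attains the bound under arbitrary dependence across inequalities and without BCKL's envelope condition. Third, the smallest safe Lasso penalty is $\frac23S(\rho,0)\sqrt{\ln m/n}$, to first order. Heavy tails therefore call for a larger penalty, whereas the penalty in BCKL decreases in $M_n$. Moreover, if $\ln m/\ln n\to\infty$, no penalty lets the Lasso attain the bound for any $r>0$. Fourth, when $m=p$, the constant $S(\rho,0)$ is the exact minimax separation for testing the inequalities. It replaces the constant $\sqrt2$ in the minimax result of CCK on which BCKL rely.

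Two limitations should be noted. If the same bound $M_n$ is also imposed on the slack inequalities, our thresholds are unchanged for $\rho=0$ and $\rho\ge1$, and the smallest safe Lasso penalty is unchanged for every $\rho$. For $0<\rho<1$ we then have only upper and lower bounds for general first steps. Also, we do not claim that inserting the new rule into BCKL's second step controls size.

Our lower bound uses rare observations that go unobserved, an idea due to Bahadur and Savage (1956); see also Romano (2004). At $\rho=0$ it reduces to the known Gaussian selection boundary (see Butucea, Ndaoud, Stepanova and Tsybakov, 2018). Gaussian constants for heavy-tailed means go back to Catoni (2012) and Lee and Valiant (2022). The quantity $n/M_n^{2(2+\delta)/\delta}$ appears, up to constants, in the range of sub-Gaussian mean estimation of Devroye, Lerasle, Lugosi and Oliveira (2016). Jing, Shao and Wang (2003) bound self-normalized tails with unspecified constants in the exponent, which settles the Lasso penalty at $\rho=0$. Shao (1997) and Jing, Shao and Zhou (2008) give exact self-normalized exponents for a fixed distribution. The recent preprints arXiv:2612.20356 and arXiv:2612.47154 treat, respectively, Gaussian approximation for maxima of self-normalized sums and the order of the excess width of simultaneous intervals under moment conditions. Large deviation optimality of likelihood ratio rules is due to Hoeffding (1965), and to Kitamura (2001) and Canay (2010) for a fixed number of moment conditions. To our knowledge, the exact worst-case constants for $\rho>0$, the least favorable distributions and the closed form are new.

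Section 2 gives the model and the function $S$. Section 3 states the lower bound, and Section 4 the rule that attains it. Section 5 treats the Lasso and testing, Section 6 reports numerical values, and Section 7 concludes. All proofs are in the appendix. We write $q=2+\delta$ and $N=\ln m$, and $\mathbf 1_x$ is the point mass at $x$.

\section{Setup}

Let $X_1,\dots,X_n$ be i.i.d.\ vectors in $\mathbb R^p$ with distribution $P$, means $\mu_j$ and variances $\sigma_j^2\in(0,\infty)$. Put $Z_{ij}=(X_{ij}-\mu_j)/\sigma_j$. The sample mean and variance, with divisor $n$, are $\hat\mu_j$ and $\hat\sigma_j^2$. The model states that $\mu_j\le0$ for all $j$. We suppress the structural parameter, since our upper bounds are uniform in $P$. We omit equalities, since they are never subject to selection. Define
\[
J=\{j:\mu_j\ge0\},\qquad G(s)=\{j:\mu_j/\sigma_j\le-s\sqrt{N/n}\}\quad(s>0).
\]
Following BCKL, we call the inequalities in $J$ binding.

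\subsection{Assumptions}

Fix $\delta\in(0,1]$ and sequences $m\le p$ and $M_n\ge6/5$. The last restriction ensures that normal distributions are allowed.

\begin{assumption}\label{B1}
$P$ belongs to the class $\mathcal P_n$ of distributions as above with $|J|\le m$ and $E|Z_{1j}|^q\le M_n^q$ for all $j\in J$.
\end{assumption}

\begin{assumption}\label{B2}
$m\to\infty$, $N=o(n)$, and $\rho_n\equiv M_n^{2q/\delta}N/n\to\rho\in[0,\infty]$.
\end{assumption}

A first step $\hat J$ is any subset of $\{1,\dots,p\}$ computed from the data, possibly with randomization. It is \emph{safe} if
\[
\inf_{P\in\mathcal P_n}P(J\subseteq\hat J)\to1.
\]
For $m=p$, Assumption A.2 of BCKL implies $\rho_n^{\delta/2}\ln p\to0$, so it covers only part of the case $\rho=0$. We do not use their Assumption A.3, which bounds $E\max_jZ_{1j}^4$.

\subsection{The boundary}

Let $d(u,v)=u\ln(u/v)-u+v$, with $d(0,v)=v$ and $d(u,0)=\infty$ for $u>0$. We use the convention $0\cdot\infty=0$. For $w\in[0,1]$, $0\le v\le u\le1$ and $\nu,x_0,x_1\ge0$, set
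\begin{equation}\label{eq:GK}
\Gamma=\frac{\sqrt{1-w}\,(x_0+x_1)+\sqrt{\nu w}\,(1-v)}{\sqrt{1-w+wv}},\qquad
K_0=\frac{x_0^2}2+\nu d(u,1),\qquad K_1=\frac{x_1^2}2+\nu d(u,v).
\end{equation}
For $r\ge0$ and $0<\rho<1$, define
\begin{equation}\label{eq:S}
S(\rho,r)=\max\{\Gamma:\ \nu=w^{q/\delta}/\rho,\ K_0\le1,\ K_1\le r\}.
\end{equation}
Set $S(0,r)=\sqrt2+\sqrt{2r}$, and $S(\rho,r)=\infty$ for $\rho\ge1$.

The program describes two distributions and a sample that could have come from either. The binding distribution has a share $w$ of its variance in one rare large value, expected $\nu N$ times, and is otherwise normal. Under the slack distribution that value is expected $v\nu N$ times, the normal part is shifted down, and the slackness is $\Gamma$. The sample contains the rare value $u\nu N$ times. Samples of this kind have probability about $m^{-K_0}$ under the first distribution and $m^{-K_1}$ under the second.

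\begin{theorem}[Closed form]\label{thm:closed}
Let $0<\rho<1$ and $r\ge0$, and let $0<v\le u<1$ solve $d(u,1)=\rho$ and $d(u,v)=\rho r$.

\underline{Part 1:} For every $\delta\in(0,1]$,
\[
\infty>S(\rho,r)\ge\frac{1-v}{\sqrt{\rho v}}>\sqrt2+\sqrt{2r}.
\]
In particular, $S(\rho,r)\to\infty$ as $\rho\uparrow1$.

\underline{Part 2:} If $\delta=1$, then $S(\rho,r)=(1-v)/\sqrt{\rho v}$.
\end{theorem}

\section{A lower bound for every safe first step}

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumptions \ref{B1}--\ref{B2} hold, let $r\ge0$ and $0<s<S(\rho,r)$, and let $\hat J$ be safe. For all large $n$ there is $P_n\in\mathcal P_n$ with independent coordinates, $|G(s)|\ge p/3$, and $\mu_j=0$ for $j\notin G(s)$, such that the following holds.

\underline{Part 1:} If $r=0$, then $|\hat J\cap G(s)|/|G(s)|\to1$ in $P_n$-probability.

\underline{Part 2:} If $r>0$ and $p\ge m^r$, then $P_n(|\hat J\cap G(s)|\ge pm^{-r})\to1$.
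\end{theorem}

The first step may pool information across inequalities and may know $m$, $M_n$, $\delta$ and $s$. The theorem also limits the second step. BCKL's self-normalized critical value at level $\alpha<1/2$ is at least $\Phi^{-1}(1-\alpha/|\hat J|)$. In the setting of Part 2, it is therefore at least $\Phi^{-1}(1-\alpha m^r/p)$ with probability tending to one, whichever safe first step is used.

The slack coordinates in the construction satisfy the moment bound with $M_n$ multiplied by a constant. They are normal when $\rho=0$ or $\rho\ge1$, so in these cases the theorem holds even if $M_n$ must bound all $p$ coordinates. For $0<\rho<1$, the same proof applies to that smaller class once \eqref{eq:S} is restricted to $u=v=0$. Taking $\nu=1$ shows that the restricted value is at least $\sqrt{2r}+(\rho^{-\delta/q}-1)^{-1/2}$, which still diverges as $\rho\uparrow1$.

\section{A first step that attains the bound}

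For $\gamma>0$, the condition $\mu_j/\sigma_j\le-\gamma$ holds if and only if $E(1+aX_{1j})^2\le1/(1+\gamma^2)$ for some $a>0$. We measure the evidence against it by the empirical likelihood type statistic
\begin{equation}\label{eq:R}
R_j(\gamma)=\inf_{a>0}\ \sup_{0\le b<1}\Big\{\frac{bn\gamma^2}{1+\gamma^2}+\sum_{i=1}^n\ln\big(1-b+b(1+aX_{ij})^2\big)\Big\}.
\end{equation}
An inequality is retained when this evidence is strong. For $s,r>0$, let
\[
\hat J_{EL}(s,r)=\{j:R_j(s\sqrt{N/n})\ge rN\}.
\]

\begin{theorem}[Attainment]\label{thm:upper}
Let $s,r>0$.

\underline{Part 1:} For every $n$, every $P$ with finite positive variances, and every $j\in G(s)$,
\[
P\big(j\in\hat J_{EL}(s,r)\big)\le m^{-r}.
\]

\underline{Part 2:} Under Assumptions \ref{B1}--\ref{B2}, if $s>S(\rho,r)$, then $\hat J_{EL}(s,r)$ is safe.
\end{theorem}

The rule treats each inequality separately, and $M_n$ and $\delta$ enter only through the condition on $s$. When $\rho=0$, that condition is $s>\sqrt2+\sqrt{2r}$ and involves no unknown quantity.

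The two theorems also give the threshold for exact selection. Let $m=p$, and consider distributions in $\mathcal P_n$ under which every inequality lies in $J\cup G(s)$. If $s>S(\rho,1)$, then $P(\hat J_{EL}(s,r)=J)\to1$ uniformly for $r$ slightly above one, because $S$ is right-continuous in $r$ (Lemma \ref{lem:compact}). If $s<S(\rho,1)$, no safe first step has this property.

\section{Consequences for the Lasso and for tests}

\subsection{The Lasso first step}

By Lemma 3.2 of BCKL, the Lasso with penalty $\lambda_n$ retains
\[
\hat J_L=\{j:\hat\mu_j/\hat\sigma_j\ge-3\lambda_n/2\},
\]
where $x/0$ is $+\infty$, $0$ or $-\infty$ according to the sign of $x$.

\begin{theorem}[Lasso]\label{thm:lasso}
In Parts 1 and 2, let Assumptions \ref{B1}--\ref{B2} hold and let $\lambda_n=\frac23s\sqrt{N/n}$ with $s>0$.

\underline{Part 1:} If $s>S(\rho,0)$, then $\hat J_L$ is safe. For any $s'>s$, an inequality $j\in G(s')$ with $E|Z_{1j}|^q=O(M_n^q)$ is discarded with probability tending to one.

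\underline{Part 2:} If $s<S(\rho,0)$, then $P_n(J\subseteq\hat J_L)\to0$ for some $P_n\in\mathcal P_n$ under which all $p$ coordinates satisfy the moment bound.

\underline{Part 3:} For every $n$ and $\gamma>0$, there is a distribution with $\mu_j/\sigma_j=-\gamma$ and $E|Z_{1j}|^q\le(6/5)^q$ under which
\[
P(\hat\mu_j>0)\ge\tfrac1{16}\,n^{-1-\delta}(1+2\gamma)^{-q}.
\]
\end{theorem}

The penalty in Eq.\ (3.4) of BCKL corresponds to $s=(2+3\varepsilon/2+o(1))(\rho_n^{\delta/2}N)^{-1/q}$. Under their Assumption A.2, it exceeds what safety requires by a diverging factor. It is unsafe when $\rho_n^{\delta/2}N\to\infty$, although a safe penalty of order $\sqrt{N/n}$ exists for every $\rho<1$.

Part 3 applies to every first step that keeps all inequalities with a positive sample mean. These include the Lasso with any data-dependent penalty and the first steps of CCK. If $\ln n=o(N)$, such a rule can be made to retain each inequality in $G(s)$ with probability $m^{-o(1)}$, however large the fixed constant $s$ is. It therefore attains the bound for no $r>0$. With $p$ independent coordinates, this example violates BCKL's Assumption A.3.

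\subsection{Minimax testing}

The next result covers all tests, whether or not they use a first step.

\begin{theorem}[Testing]\label{thm:test}
Let Assumption \ref{B2} hold with $m=p$. Let $H_0$ consist of the distributions with $\mu_j\le0$ and $E|Z_{1j}|^q\le M_n^q$ for all $j$. Let $H_1(s)$ consist of those with finite positive variances and $\max_j\mu_j/\sigma_j\ge s\sqrt{\ln p/n}$.

\underline{Part 1:} If $s>S(\rho,0)$, some test has size tending to zero and power tending to one uniformly over $H_1(s)$.

\underline{Part 2:} If $0<s<S(\rho,0)$, every test $\phi_n$ satisfies $\inf_{H_1(s)}E\phi_n\le\sup_{H_0}E\phi_n+o(1)$.
\end{theorem}

\section{Numerical values}

For $\delta=1$, Theorem \ref{thm:closed} gives the following values.

\begin{center}
\begin{tabular}{lcccccc}
\hline\hline
$\rho$ & 0 & 0.1 & 0.25 & 0.5 & 0.75 & $\ge1$\\
\hline
$S(\rho,0)$: discarding begins & 1.41 & 1.70 & 2.00 & 2.66 & 4.14 & $\infty$\\
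$S(\rho,1)$: exact selection when $m=p$ & 2.83 & 3.94 & 5.93 & 20.2 & $1.9\times10^3$ & $\infty$\\
\hline\hline
\end{tabular}
\end{center}

Values of $\rho_n$ well above zero occur at the sample sizes that BCKL consider. Their design with independent $t_4/\sqrt2$ errors has $M_n^6=8$. With $n=400$ and $m=p=1000$, this gives $\rho_n\approx0.138$, and the two constants are $1.78$ and $4.34$. Their Figure 1 takes $n=400$ and lets $M_n$ range up to $10$. At $m=400$, we have $\rho_n>1$ as soon as $M_n\ge2.02$. These numbers evaluate an asymptotic worst-case formula and are not finite-sample guarantees.

\section{Conclusions}

Under Assumptions \ref{B1}--\ref{B2}, the function $S$ gives the exact first-order limit on what a safe first step can discard. Safe selection remains possible well beyond the assumptions of BCKL, but only while $\rho<1$. With a different penalty, the Lasso starts discarding at the optimal slackness. When $m$ grows faster than every power of $n$, removing all but a fraction $m^{-r}$ of the slack inequalities requires a rule that sometimes overrides the sign of the sample mean.

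\appendix
\section{Appendix}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:compact}
Let $0<\rho<1$, $r\ge0$ and $0\le\epsilon<1/\rho-1$. Let $S_\epsilon$ be the value of \eqref{eq:S} under the constraints $K_0\le1+\epsilon$ and $K_1\le r+\epsilon$. Then $S_\epsilon$ is finite and attained, and $S_\epsilon\downarrow S(\rho,r)$ as $\epsilon\downarrow0$. In particular, $S(\rho,\cdot)$ is nondecreasing and right-continuous.
\end{lemma}
\begin{proof}
Since $K_0$ and $K_1$ are lower semicontinuous, the feasible sets are compact, and they decrease to the feasible set for $\epsilon=0$. The denominator of $\Gamma$ vanishes only if $w=1$ and $v=0$. In that case $K_1<\infty$ forces $u=0$, so $K_0\ge1/\rho$ and the point is infeasible. Hence $\Gamma$ is continuous on these compact sets, and the claims follow.
\end{proof}

The next inequality was conjectured by Wang and Zhao (2003); see also Gaffke (2005). The proof by symmetric means is, to our recollection, due to Ming, Shen and Wang (2026). We include it for completeness.

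\begin{lemma}\label{lem:bet}
If $W_1,\dots,W_n\ge0$ are i.i.d.\ with $EW_1\le1$, then for $x>0$,
\[
P\Big(\max_{0\le b\le1}\prod_{i=1}^n(1-b+bW_i)\ge x\Big)\le1/x.
\]
\end{lemma}
\begin{proof}
Let $U_k$ be the average of $\prod_{i\in I}W_i$ over sets $I$ of size $k$, with $U_0=1$. For every $b$, the product in the statement is a convex combination of $U_0,\dots,U_n$. Let $\tau=\inf\{k:U_k\ge x\}$. The indicator $1[\tau>k]$ is symmetric in the $W_i$ and nonincreasing in each. Thus, for $k<n$,
\[
E\big[(U_{k+1}-U_k)1[\tau>k]\big]=E\big[W_1\cdots W_k(W_{k+1}-1)1[\tau>k]\big]\le0.
\]
The inequality follows by conditioning on all variables except $W_{k+1}$, since an increasing and a decreasing function of one variable have nonpositive covariance. Summing over $k$ gives $xP(\tau\le n)\le EU_{\min(\tau,n)}\le1$.
\end{proof}

For $a,t>0$ and $0\le b<1$, define
\begin{equation}\label{eq:h}
\varphi(y)=\big(1+b(2y+y^2)\big)^{-t},\qquad
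h(y)=\frac{\varphi(ay)-1+2tbay}{y^2}=a^2\int_0^1(1-x)\varphi''(axy)\,dx .
\end{equation}
The function $h$ is bounded and continuous, with $h(0)=a^2tb\,(2b(t+1)-1)$. For $0\le\rho<1$, let $\Omega$ be the set of probability measures $\omega$ on $\mathbb R$ with $\int|y|^\delta d\omega\le\rho^{\delta/2}$. This set is convex and weakly compact. Put
\[
H(a,t,b)=\max_{\omega\in\Omega}\int h\,d\omega .
\]
The next lemma is the reason that one rare value suffices in \eqref{eq:S}.

\begin{lemma}\label{lem:shape}
Let $0<2b(t+1)\le1$. Suppose that $h(y)\le c+\chi|y|^\delta$ for all $y$, where $\chi>0$. Then equality holds at no negative $y$ and at no more than one positive $y$.
\end{lemma}
\begin{proof}
By scaling, we may take $a=1$.

\underline{Step 1.} Let $y>0$ and $x=2(t+1)by$, so that $(t+1)by^2\ge x^2/2$. Bernoulli's inequality gives
\[
\frac{\varphi(-y)-\varphi(y)}{2tby}=\int_{-1}^1\frac{d\xi}{(1+by^2+2by\xi)^{t+1}}
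\le\int_{-1}^1\frac{d\xi}{1+x^2/2+x\xi}=\frac1x\ln\frac{1+x+x^2/2}{1-x+x^2/2}<2 .
\]
The last step uses $1+x+x^2/2<e^x$ and $1-x+x^2/2>e^{-x}$. Hence $h(-y)<h(y)$, which excludes equality at $-y$.

\underline{Step 2.} The function $\Psi(y)=cy^2+\chi y^q-y^2h(y)$ is nonnegative on $[0,\infty)$, and $\Psi(0)=\Psi'(0)=0$. If it had two positive zeros, then $\Psi'$ would have five zeros in $[0,\infty)$. By Rolle's theorem, $\Psi'''$ would have three positive zeros. These solve
\begin{equation}\label{eq:third}
y^{1-\delta}\varphi'''(y)=\chi q(q-1)(q-2)>0 .
\end{equation}
Put $z=\sqrt{b/(1-b)}\,(1+y)$ and $z_1=\sqrt{3/(2t+1)}<\sqrt3$. Then $\varphi=(1-b)^{-t}(1+z^2)^{-t}$, and
\[
\varphi'''(y)=C\,z\,(z_1+z)(z_1-z)(1+z^2)^{-t-3}
\]
for some $C>0$. All solutions of \eqref{eq:third} therefore have $z<z_1$.

The logarithm of the last factor has second derivative $2(t+3)(z^2-1)/(1+z^2)^2$ in $z$. This is nonpositive for $z\le1$. If $1<z<z_1$, then $t<1$ and it is at most $1$, while the second derivative of $\ln(z_1-z)$ is below $-1$. Thus the left side of \eqref{eq:third} is strictly log-concave on the interval $\{y>0:z<z_1\}$. The equation has at most two solutions, a contradiction.
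\end{proof}

\begin{lemma}\label{lem:dual}
Let $0\le\rho<1$ and $r>0$.

\underline{Part 1:} For every sufficiently large $a$, there are $t,b>0$ with $2b(t+1)\le1$ and $-tr-H(a,t,b)>1$.

\underline{Part 2:} If $s>S(\rho,r)$, then for every $a>0$ there are $t>0$ and $b\in(0,1)$ with $t(bs^2-r)-H(a,t,b)>1$.
\end{lemma}
\begin{proof}
\underline{Part 1.} By Jensen's inequality, $\int y^{-2}d\omega\ge1/\rho>1$ for all $\omega\in\Omega$. Choose $t>0$ with $1+tr<1/\rho$. As $\theta\to\infty$, the bounded continuous functions $g_\theta(y)=(1-(1+\theta y^2)^{-t})/y^2$ increase to $y^{-2}$. By monotone convergence and compactness of $\Omega$, some $\theta$ satisfies $\min_\Omega\int g_\theta\,d\omega>1+tr$.

Take $b=\theta/a^2$, so that $\varphi(ay)=(1+2\theta y/a+\theta y^2)^{-t}$. As $a\to\infty$, the second derivative of this function converges uniformly to that of $(1+\theta y^2)^{-t}$. By \eqref{eq:h}, $h\to-g_\theta$ uniformly, which proves the claim.

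\underline{Part 2.} If $\rho=0$, then $H=h(0)$. The choice $t+1=s/\sqrt{2r}$ and $b=1/(2t+2)$ gives $H=0$ and $t(bs^2-r)=(s/\sqrt2-\sqrt r)^2>1$. From now on let $\rho>0$. By Lemma \ref{lem:compact}, fix $\epsilon>0$ with $S_\epsilon<s$.

\underline{Step 1: a saddle point.} Use the variables $(t,\eta)$ with $\eta=tb$, on the convex set
\[
\mathcal T=\{t\ge0,\ 0\le\eta\le t/(2t+2)\},
\]
and put $h=0$ at $t=0$. Define
\[
\mathcal D(t,\eta,\omega)=\eta s^2-tr-\int h\,d\omega,\qquad V(a)=\max_{\mathcal T}\min_\Omega\mathcal D .
\]
For $g\ge-1$, the function $t\ln(1+\eta g/t)$ is concave in $(t,\eta)$. Hence $h(y)$ is convex and $\mathcal D$ is concave in $(t,\eta)$. By the integral in \eqref{eq:h} and the formula $\varphi=(1-b)^{-t}(1+z^2)^{-t}$ above, $h$ depends continuously on $(a,t,\eta)$ in the supremum norm.

The bound $(1+x)^{-t}\ge1-tx$ gives $h\ge-\eta a^2$, so $\mathcal D\le(s^2+a^2)/2-tr$. Since $V\ge0$, we may restrict $t$ to a bounded interval, locally uniformly in $a$, at whose right end $\mathcal D$ is negative. Thus $V$ is continuous, and the minimax theorem provides a saddle point for each $a$.

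Suppose that $V(a_0)\le1$ for some $a_0$. By Part 1, $V(a)>1$ for large $a$. So there is $a>a_0$ with $1<V(a)<1+\epsilon$. Let $(t,\eta,\omega)$ be a saddle point at this $a$. Since $\Omega$ is stable under the map $y\mapsto a_0y/a$,
\[
H(a_0,t,b)\le(a_0/a)^2H(a,t,b).
\]
If $H(a,t,b)\ge0$, this gives $V(a_0)\ge V(a)$, which is false. Hence $h(0)\le H(a,t,b)<0$. It follows that $0<2b(t+1)<1$, so $(t,\eta)$ is interior to $\mathcal T$.

\underline{Step 2: the form of $\omega$.} The supremum of $\int h\,d\omega$ subject to $\int|y|^\delta d\omega\le k$ is concave and nondecreasing in $k$. Let $\chi\ge0$ be a supergradient at $k=\rho^{\delta/2}$. Considering point masses gives
\[
h(y)\le H(a,t,b)+\chi(|y|^\delta-\rho^{\delta/2})\quad\text{for all }y.
\]
Since $h(y)>0$ for large $y$ and $H<0$, we have $\chi>0$. Integration against $\omega$ shows that equality holds $\omega$-almost everywhere and that $\int|y|^\delta d\omega=\rho^{\delta/2}$. By Lemma \ref{lem:shape},
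\[
\omega=(1-w)\mathbf 1_0+w\mathbf 1_y,\qquad y>0,\qquad wy^\delta=\rho^{\delta/2}.
\]
Put $\nu=w/y^2$. Then $\nu=w^{q/\delta}/\rho$ and $\nu y=\sqrt{\nu w}$.

\underline{Step 3: a feasible point.} With $g=2ay+a^2y^2$, define
\[
u=(1+bg)^{-t},\qquad v=(1+bg)^{-t-1},\qquad x_0=2a\eta\sqrt{1-w},\qquad x_1=2ab\sqrt{1-w}.
\]
Then $0<v<u<1$. For this fixed $\omega$,
\[
\mathcal D=\eta s^2-tr-(1-w)a^2\big(2\eta^2+2\eta^2/t-\eta\big)-\nu(u-1+2\eta ay).
\]
In the variables $(t,\eta)$, we have $\partial_tu=-d(u,v)$ and $\partial_\eta u=-gv$. The condition $\partial_t\mathcal D=0$ therefore reads $K_1=r$. The condition $\partial_\eta\mathcal D=0$ reads
\[
2a\big[\sqrt{1-w}\,(x_0+x_1)+\sqrt{\nu w}\,(1-v)\big]=s^2+a^2(1-w+wv).
\]
The right side is at least $2as\sqrt{1-w+wv}$, so $\Gamma\ge s$. Finally, $t\partial_tu+\eta\partial_\eta u=u\ln u$, and hence
\[
V(a)=\mathcal D-t\partial_t\mathcal D-\eta\partial_\eta\mathcal D=x_0^2/2+\nu d(u,1)=K_0 .
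\]
Thus $K_0<1+\epsilon$, $K_1=r$ and $\Gamma\ge s$, contradicting $S_\epsilon<s$. We conclude that $V(a)>1$ for every $a$.
\end{proof}

\subsection{Results for general first steps}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\underline{Step 1: parameters.} We can choose the variables in \eqref{eq:GK} so that:
\begin{itemize}
\item $w<1$, $\Gamma>s$ and $K_0<1$;
\item $K_1<r$ if $r>0$, and $K_1=0$ if $r=0$;
\item either $w=\nu=0$ or $0<w^{q/\delta}<\rho\nu$.
\end{itemize}
For $\rho=0$, take $w=\nu=u=v=0$, with $(x_0,x_1)=\sqrt{1-\epsilon}\,(\sqrt2,\sqrt{2r})$ for small $\epsilon$. For $0<\rho<1$, take a maximizer of \eqref{eq:S}, and multiply $w,\nu$ by $1-\epsilon$ and $x_0,x_1$ by $\sqrt{1-\epsilon}$. For $\rho\ge1$, take $u=v=x_0=x_1=0$ and $\nu=w$ close to one, so that $\Gamma=w/\sqrt{1-w}$.

\underline{Step 2: three distributions.} Let $\pi=\nu N/n$ and $z=\sqrt{w/\pi}$, with $z=0$ if $w=0$. For $f\in[0,1]$ and $x\ge0$, define
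\[
F_{f,x}=(1-f\pi)\,\mathcal N\Big(-\frac{\pi z}{1-\pi}-x\sqrt{(1-w)N/n},\ 1-w\Big)+f\pi\mathbf 1_z .
\]
Its mean is $-\big(\sqrt{\nu w}(1-f)+x\sqrt{1-w}+o(1)\big)\sqrt{N/n}$, and its variance is $1-w+wf+o(1)$. Put
\[
F_0=F_{1,0},\qquad Q=F_{u,x_0},\qquad F_1=F_{v,x_0+x_1}.
\]
If $r=0$, then $Q=F_1$. Since $\Gamma>s$, a coordinate with law $F_1$ lies in $G(s)$ for large $n$.

The law $F_0$ has mean zero. If $w=0$, it is standard normal. Otherwise, its standardized $q$th absolute moment is
\[
(1+o(1))\,\pi z^q=(1+o(1))\big(w^{q/\delta}n/(\nu N)\big)^{\delta/2},
\]
which is eventually below $(\rho_nn/N)^{\delta/2}=M_n^q$. In either case $F_0$ satisfies the moment bound.

Let $f_0,f_Q,f_1$ be the densities of $F_0^n,Q^n,F_1^n$ with respect to a common measure. Under $Q^n$, the number $C$ of observations equal to $z$ is $u\nu N+o_P(N)$. For $(f,x)=(1,0)$ or $(v,x_0+x_1)$, the log-likelihood ratio of $Q^n$ to $F_{f,x}^n$ is
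\[
C\ln\frac uf+(n-C)\ln\frac{1-u\pi}{1-f\pi}+\frac{(x-x_0)^2}2N+o_P(N)
=N\Big(\nu d(u,f)+\frac{(x-x_0)^2}2\Big)+o_P(N),
\]
where the first term is absent if $u\nu=0$. Hence there is $\zeta_n\to0$ such that
\begin{equation}\label{eq:E}
E_n=\big\{f_Q>0,\ |\ln(f_Q/f_i)-K_iN|\le\zeta_nN\text{ for }i=0,1\big\}\quad\text{satisfies}\quad Q^n(E_n)\to1 .
\end{equation}

\underline{Step 3: random labels.} Independently for each $j$, draw the $j$th data column from $F_0^n$ with probability $\varepsilon=m/(2p)$ and from $F_1^n$ otherwise. With probability tending to one, $|J|\le2m/3$. On this event, the distribution lies in $\mathcal P_n$ and $|G(s)|\ge p/3$. Safety therefore gives $P(J\subseteq\hat J)\to1$ under the mixture.

Given the data and any randomization, the labels are independent. The odds that $j$ is binding are $O_j=\varepsilon f_0/((1-\varepsilon)f_1)$, evaluated at column $j$. The conditional probability that $J\subseteq\hat J$ is $\prod_{j\notin\hat J}(1+O_j)^{-1}$. It follows that $\sum_{j\notin\hat J}O_j\le1$ with probability tending to one. A column in $E_n$ has $O_j\ge\varepsilon m^{K_1-K_0-2\zeta_n}$. So, with probability tending to one, the number of discarded columns in $E_n$ is at most
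\begin{equation}\label{eq:disc}
2p\,m^{-K_1}m^{K_0-1+2\zeta_n}.
\end{equation}

The number $L$ of slack columns in $E_n$ is binomial. For large $n$, its mean satisfies
\[
EL=(1-\varepsilon)p\,F_1^n(E_n)\ge\tfrac14p\,m^{-K_1-\zeta_n}.
\]
This diverges in both parts of the theorem, so $L/EL\to1$ in probability. Since $K_0<1$, the bound \eqref{eq:disc} is $o(EL)$. Thus $(1-o_P(1))EL$ slack columns in $E_n$ are retained.

If $r=0$, then $F_1^n(E_n)\to1$, so these are almost all of the slack columns. If $r>0$, then $EL/(pm^{-r})\to\infty$. Averaging over the labels gives a fixed label vector with $|J|\le2m/3$ for which the conclusion holds. It defines $P_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\gamma=s\sqrt{N/n}$ and $g=\gamma^2/(1+\gamma^2)$.

\underline{Part 1.} For $j\in G(s)$, take $a=-\mu_j/(\mu_j^2+\sigma_j^2)>0$ and $W_i=(1+aX_{ij})^2/(1-g)$. Then $EW_i\le1$. With $b'=b(1-g)/(1-bg)\in[0,1]$,
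\[
e^{bg}\big(1-b+b(1-g)W_i\big)\le\frac{1-b+b(1-g)W_i}{1-bg}=1-b'+b'W_i .
\]
Now apply Lemma \ref{lem:bet} with $x=m^r$.

\underline{Part 2.} Since $s>S(\rho,r)$, we have $\rho<1$. It suffices to find $c>0$ such that $P(R_j(\gamma)<rN)=O(m^{-1-c})$, uniformly over $P\in\mathcal P_n$ and $j\in J$.

\underline{Step 1: reduction.} The statistic $R_j$ is invariant to positive rescaling of the data. For $\mu\ge0$,
\[
(1+a(X+\mu))^2\ge\big(1+aX/(1+a\mu)\big)^2,
\]
so removing a nonnegative mean cannot increase $R_j$. We may therefore replace $X_{ij}$ by $Y_i=\sqrt{N/n}\,Z_{ij}$. Put
\[
\ell(a,b)=\sum_{i=1}^n\ln\big(1+b(2aY_i+a^2Y_i^2)\big).
\]
Choose $s_1\in(S(\rho,r),s)$ and $\kappa>1$ with $\kappa s_1^2<s^2$. For large $n$, the event $R_j(\gamma)<rN$ implies that some $a>0$ satisfies
\begin{equation}\label{eq:event}
\ell(a,b)<(r-\kappa bs_1^2)N\quad\text{for all }b\in[0,1).
\end{equation}

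\underline{Step 2: values of $a$ bounded away from zero.} The measure $\omega_n(dy)=(n/N)y^2P(Y_1\in dy)$ is a probability measure with $\int|y|^\delta d\omega_n\le\rho_n^{\delta/2}$. For fixed $(a,t,b)$, tightness and Fatou's lemma give $\int h\,d\omega_n\le H(a,t,b)+o(1)$, uniformly. Since $EY_1=0$, we have $E\varphi(aY_1)=1+(N/n)\int h\,d\omega_n$. Markov's inequality then gives, for fixed $x$,
\begin{equation}\label{eq:chernoff}
P\big(\ell(a,b)<xN\big)\le\exp\big\{N\,[\,tx+H(a,t,b)+o(1)\,]\big\}.
\end{equation}

For $a\ge a_0$, termwise comparison gives $\ell(a,ba_0/a)\ge\ell(a_0,b)$. Thus, if \eqref{eq:event} holds for some $a\in[a_0,\kappa a_0]$, then $\ell(a_0,b)<(r-bs_1^2)N$ for all $b$. By \eqref{eq:chernoff} and Part 2 of Lemma \ref{lem:dual}, this has probability $O(m^{-1-c})$ for some $c=c(a_0)>0$.

Likewise, if \eqref{eq:event} holds for some $a\ge\bar a$, then $\ell(\bar a,b)<rN$ for all $b$. For a large fixed $\bar a$, Part 1 of Lemma \ref{lem:dual} gives a bound of the same form. For any fixed $\underline a>0$, finitely many such events cover all $a\ge\underline a$.

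\underline{Step 3: small values of $a$.} We have $s_1^2/2>1+r$, because $S(\rho,r)\ge\sqrt2+\sqrt{2r}$. So \eqref{eq:event} implies $\ell(a,1/2)<-N$. Let $y_i=\underline aY_i$ and $a=\vartheta\underline a$ with $0<\vartheta\le1$. For every real $y$,
\[
\ln(1+y+y^2/2)\ge\max\{y-y^2/2,\ -\ln2\}.
\]
Here the first bound follows from $(1+y+y^2/2)(1-y+y^2/2)\ge1$. Hence $-\ell(a,1/2)\le\sum_i\xi_i(\vartheta)$, where
\[
\xi_i(\vartheta)=\min(y_i^2,1)-\vartheta y_i1[|y_i|\le1].
\]
This sum is affine in $\vartheta$, so it must exceed $N$ at $\vartheta=0$ or at $\vartheta=1$. In both cases $|\xi_i|\le2$, $E\xi_i\le2Ey_i^2$ and $E\xi_i^2\le4Ey_i^2$. Thus $Ee^{3\xi_i}\le1+C\underline a^2N/n$ for an absolute constant $C$. If $C\underline a^2\le1$, the probability that \eqref{eq:event} holds for some $a\le\underline a$ is at most $2m^{-2}$.
\end{proof}

\subsection{Results for the closed form}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
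\underline{Part 1.} Finiteness follows from Lemma \ref{lem:compact}. The point with $w=1$ and $x_0=x_1=0$ is feasible and has $\Gamma=(1-v)/\sqrt{\rho v}$. Moreover,
\[
\rho=\int_u^1\ln(1/x)\,dx<\frac{(1-u)^2}{2v},\qquad \rho r=\int_v^u\ln(x/v)\,dx\le\frac{(u-v)^2}{2v}.
\]
Taking square roots and adding gives the strict inequality. As $\rho\uparrow1$, we have $v\le u\to0$.

\underline{Part 2.} By right-continuity, we may assume $r>0$. Among feasible points with $w=1$, the one in Part 1 has the smallest $v$ and is therefore best. It remains to exclude a maximizer with $w<1$.

\underline{Step 1: such a maximizer is interior.} When $w<1$, both constraints bind. After rescaling $x_0$ and $x_1$, we have $\sqrt\rho\,\Gamma=D/\sqrt\Sigma$, where
\[
D=\sqrt{1-w}\,(x_0+x_1)+w^2(1-v),\qquad \Sigma=1-w+wv,
\]
\[
x_0=\sqrt{2(\rho-w^3d(u,1))},\qquad x_1=\sqrt{2(\rho r-w^3d(u,v))}.
\]
If $w=0$ or $v=1$, then $\Gamma\le\sqrt2+\sqrt{2r}$, contrary to Part 1. If $x_0$ or $x_1$ were zero, lowering $w$ by $\epsilon$ would gain order $\sqrt\epsilon$ and lose $O(\epsilon)$. If $v=0$, then $u=0$, and moving to $u=v=\epsilon$ would gain order $\epsilon\ln(1/\epsilon)$ and lose $O(\epsilon)$. Finally,
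\[
\partial_u(x_0+x_1)=-w^3\big[(\ln u)/x_0+\ln(u/v)/x_1\big]
\]
is positive at $u=v$ and negative at $u=1$. So the maximizer is interior, and $u=v^{1-\beta}$ with $\beta=x_1/(x_0+x_1)\in(0,1)$.

\underline{Step 2: first-order conditions.} Put
\[
T=\frac{x_0+x_1}{w\sqrt{1-w}},\qquad A=\frac{v^{-\beta}-1}\beta,\qquad B=\frac{1-v^{1-\beta}}{1-\beta}.
\]
Then $d(u,1)/(1-\beta)+d(u,v)/\beta=B-vA$, and
\[
\partial_vD=w^2(A/T-1),\qquad \partial_wD=w\big[2(1-v)-T/2-3(B-vA)/T\big].
\]
Stationarity requires $\partial_vD=wD/(2\Sigma)$ and $\partial_wD=-(1-v)D/(2\Sigma)$. Since $D=w[(1-w)T+w(1-v)]$, these conditions imply
\begin{gather}
(1-w)(T^2+2T-2A)+w\big((1+v)T-2vA\big)=0,\label{eq:foc1}\\
F(T)\equiv(1-v)T-T^2/2+(1+2v)A-3B=0.\label{eq:foc2}
\end{gather}
Both brackets in \eqref{eq:foc1} increase in $T>0$. So $T$ lies between $T_0=2vA/(1+v)$ and the positive root $T_1$ of $T_1+T_1^2/2=A$. Since $F$ is concave, \eqref{eq:foc2} is contradicted once we show that $F(T_0)>0$ and $F(T_1)>0$.

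For this purpose, fix $\beta$ and regard $v=(1+\beta A)^{-1/\beta}$ and $B$ as functions of $A$. Then $dv/dA=-v/(1+\beta A)$ and $dB/dA=v$. Both $F(T_0)$ and $F(T_1)$ vanish at $A=0$, so it suffices to show that they increase.

\underline{Step 3: the endpoint $T_1$.} We have $F(T_1)=2T_1+v(T_1+T_1^2)-3B$. Its total derivative in $T_1$, multiplied by $(1+\beta A)/v$, equals
\[
2(1+\beta A)^{1+1/\beta}-(2+T_1)(1+\beta A)-T_1(1+2A).
\]
Taylor's theorem gives $(1+\beta A)^{1+1/\beta}\ge1+(1+\beta)(A+A^2/2)$. The display is therefore at least $(A-T_1)^2+\beta A(A-T_1)>0$.

\underline{Step 4: the endpoint $T_0$.} We have $F(T_0)=A+2T_0-T_0^2/2-3B$. Put $y=1/v=e^L$ and $A^*=A\,dy/dA$. Then
\[
y(1+y)^3\,\frac{dF(T_0)}{dA}=(y-3)(1+y)^3+4y(1+y-A)(1+y-A^*).
\]
Now $A=\beta^{-1}\int_0^{\beta L}e^x\,dx$ and $A^*=\beta^{-1}\int_0^{\beta L}e^{L-x}\,dx$. Convexity gives $A+A^*\le(1+y)L$, and the Cauchy--Schwarz inequality gives $AA^*\ge yL^2$. The right side is thus at least
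\[
(y-3)(1+y)^3+4y(1+y)^2(1-L)+4y^2L^2=(y^2-1-2yL)\big((y+1)(y+3)-2yL\big).
\]
Both factors are positive, because $y^2-1=2y\sinh L>2yL$.
\end{proof}

\subsection{Results for the Lasso and for tests}

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
\underline{Part 1.} Let $\gamma=s\sqrt{N/n}$. If $j\notin\hat J_L$, then $a=-\hat\mu_j/(\hat\mu_j^2+\hat\sigma_j^2)$ is positive and
\[
n^{-1}\sum_i(1+aX_{ij})^2\le1/(1+\gamma^2).
\]
The bound $\ln(1+x)\le x$ then gives $R_j(\gamma)\le0$. Hence $\hat J_L\supseteq\hat J_{EL}(s,r)$ for every $r>0$. By right-continuity, we can choose $r>0$ with $s>S(\rho,r)$, and Theorem \ref{thm:upper} gives safety.

For the second claim, note that $M_n^q=o(n^{\delta/2})$. The inequality of von Bahr and Esseen (1965) states that $E|\sum_i\xi_i|^k\le2\sum_iE|\xi_i|^k$ for independent centered variables and $1\le k\le2$. Applied to $\xi_i=Z_{ij}^2-1$ with $k=q/2$, it gives $\hat\sigma_j/\sigma_j\to1$ in probability. Also, $(\hat\mu_j-\mu_j)/\sigma_j=o_P(\sqrt{N/n})$. The claim follows.

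\underline{Part 2.} Use the construction in the proof of Theorem \ref{thm:lower} with $r=0$. Under $Q^n$, the atom count is $u\nu N+o_P(N)$, so $\sqrt{n/N}\,\hat\mu_j/\hat\sigma_j\to-\Gamma<-s$ in probability. By \eqref{eq:E}, a column with law $F_0^n$ is therefore discarded with probability at least $m^{-K_0-o(1)}$. Take $m$ independent columns of this kind, and let any remaining columns be normal with negative mean. Since $K_0<1$, some binding column is discarded with probability tending to one.

\underline{Part 3.} Let $z=n(1+2\gamma)$ and $\pi=z^{-q}/4$. Let $\xi$ equal $\pm1$ with probability $(1-\pi)/2$ each and $\pm z$ with probability $\pi/2$ each. Its variance $\sigma^2$ lies in $[1,5/4]$, and $E|\xi|^q\le5/4<(6/5)^q$. Let $X_{ij}$ be distributed as $\xi-\gamma\sigma$. If one draw of $\xi$ equals $z$ and the others equal $\pm1$, then $n\hat\mu_j\ge z-(n-1)-2n\gamma>0$. This event has probability $n(\pi/2)(1-\pi)^{n-1}\ge n\pi/4$.
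\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
\underline{Part 1.} Choose $r>0$ with $s>S(\rho,r)$. Apply $\hat J_{EL}(s,r)$ to $-X_1,\dots,-X_n$, and reject if any inequality is discarded. Under $H_0$, all the reflected inequalities are binding, so the size tends to zero by Part 2 of Theorem \ref{thm:upper}. By Part 1 of that theorem, the power is at least $1-p^{-r}$.

\underline{Part 2.} Use the construction in the proof of Theorem \ref{thm:lower} with $r=0$. Under the null, let the reflected columns be independent with law $F_0^n$. Under the alternative, let one uniformly chosen column have law $Q^n$ instead. For large $n$, these distributions lie in $H_0$ and $H_1(s)$, respectively.

Let $\bar L$ be the average over the reflected columns of $(f_Q/f_0)1[E_n]$. Under the null, its mean is $Q^n(E_n)\to1$, and its variance is at most $p^{K_0+\zeta_n-1}\to0$. With $E_0$ denoting the null expectation, the average power is at most
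\[
E_0[\phi_n\bar L]+Q^n(E_n^c)=E_0\phi_n+o(1).\qedhere
\]
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann.\ Math.\ Statist.} 27.
\item Bugni, F. A., M. Caner, A. B. Kock and S. Lahiri (2016). Inference in partially identified models with many moment inequalities using Lasso. arXiv:1604.02309.
\item Butucea, C., M. Ndaoud, N. A. Stepanova and A. B. Tsybakov (2018). Variable selection with Hamming loss. \emph{Ann.\ Statist.} 46.
\item Canay, I. A. (2010). EL inference for partially identified models: large deviations optimality and bootstrap validity. \emph{J.\ Econometrics} 156.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 48.
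\item Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Rev.\ Econ.\ Stud.} 86.
\item \emph{Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums}. arXiv:2612.20356.
\item Devroye, L., M. Lerasle, G. Lugosi and R. I. Oliveira (2016). Sub-Gaussian mean estimators. \emph{Ann.\ Statist.} 44.
\item Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math.\ Methods Statist.} 14.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann.\ Math.\ Statist.} 36.
\item Jing, B.-Y., Q.-M. Shao and Q. Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann.\ Probab.} 31.
\item Jing, B.-Y., Q.-M. Shao and W. Zhou (2008). Towards a universal self-normalized moderate deviation. \emph{Trans.\ Amer.\ Math.\ Soc.} 360.
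\item Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 69.
\item Lee, J. C. H. and P. Valiant (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. \emph{Proc.\ 62nd IEEE FOCS}.
\item Ming, J., Y. Shen and R. Wang (2026). Optimized combination of independent or simultaneous e-values. Preprint.
\item \emph{Optimal widths of simultaneous confidence intervals for high-dimensional means}. arXiv:2612.47154.
\item Romano, J. P. (2004). On non-parametric testing, the uniform behaviour of the $t$-test, and related problems. \emph{Scand.\ J.\ Statist.} 31.
\item Shao, Q.-M. (1997). Self-normalized large deviations. \emph{Ann.\ Probab.} 25.
\item von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann.\ Math.\ Statist.} 36.
\item Wang, W. and L. H. Zhao (2003). Nonparametric tests for the mean of a non-negative population. \emph{J.\ Statist.\ Plann.\ Inference} 110.
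\end{list}}

\end{document}
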